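\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mbar}{\overline{\M}}
\newcommand{\Ebar}{\overline{\E}}
\newcommand{\phitoric}{\varphi_{\mathrm{toric}}}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}
\title{Distances between probability tree models and toric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

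\begin{abstract}
A staged tree model lies inside the toric model obtained by forgetting its local sum-to-one conditions, and Duarte and G\"orgen determined when the two are equal. In this paper, we show that approximate equality already forces equality. For every staged tree, either the two models coincide or the closure of the toric model contains a distribution at total variation distance at least $\sqrt2-1$ and information divergence at least $\log2$ from the staged tree model. Both constants are best possible. The proof rests on a criterion which involves only the vertices and edges of a polytope. For squarefree trees, which include all discrete Bayesian networks, we characterise the toric models by five excluded minors and show that all other models are uniformly far from every exponential family. We also prove the conjecture of G\"orgen, Leonelli and Marigliano that regular staged trees are balanced.
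\end{abstract}

\begin{keyword}
Algebraic Statistics; Exponential Families; Information Divergence; Staged Trees
\end{keyword}
\end{frontmatter}

\section{Introduction}

A \emph{staged tree} describes a process which unfolds in finitely many steps, some of which are governed by the same transition probabilities \citep{SA08,CGS18}. Every discrete Bayesian network can be written in this form, as can its context-specific refinements and experiments in which the same coin is tossed repeatedly. The probability of an outcome is a monomial in the transition probabilities. These are however subject to local sum-to-one conditions, so the model need not be toric.

Decomposable graphical models are toric \citep{GMS06}. \citet[Theorem~10]{DG20} extended this fact by proving that the sum-to-one conditions of a staged tree can be dropped precisely when its subtree polynomials satisfy certain quadratic identities. Such trees are now called \emph{balanced}. Their ideals have Gr\"obner bases of degree at most two \citep{AD21,GMN22}, and the tree of a Bayesian network is balanced exactly when the graph is perfect \citep{DS21}. Many other trees become toric after a linear change of coordinates \citep{GMN22}, though not all do \citep{Nic23,BDGMM26}. In the original coordinates, which are the ones we use, an unbalanced tree gives a curved exponential family \citep{GLM22}.

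These results concern exact equality. They leave open how much the model grows when the conditions are dropped from an unbalanced tree, and one might expect the effect to be small if the tree is large and only a remote part of it is unbalanced. We prove that the effect is never small. The closest result of this kind known to us is due to \citet{Rau13}: an exponential family which approximates \emph{all} distributions with maximal divergence below $\log2$ is dense in the probability simplex. In our setting the approximating model is curved, and it only has to approximate its own toric relaxation.

We fix notation and recall the theorem of Duarte and G\"orgen in Section~\ref{sect:models}. In Section~\ref{sect:polytope} we study the polytope spanned by the label counts of a tree. A dimension count settles Conjecture~1 of \citet{GLM22}, and we then show that the dimension is controlled by the vertices and edges alone. Section~\ref{sect:gap} contains our main result, Theorem~\ref{thm:main}: an arbitrary staged tree model is toric as soon as its distance from the toric relaxation is below $\sqrt2-1$ in total variation, or below $\log2$ in divergence. In Section~\ref{sect:squarefree} we turn to squarefree trees. For these, Theorem~\ref{thm:minors} gives a necessary and sufficient graphical condition, and a gap from all exponential families at once. The examples in Section~\ref{sect:examples} show that the constants in the first theorem are optimal and that the second needs its hypothesis. Section~\ref{sect:discussion} lists what remains open.

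Background on polytopes can be found in \citet{Zie95}, and on toric ideals in \citet{Stu96}.

\section{Staged tree models}\label{sect:models}

Let $L$ be a finite set of \emph{labels}, partitioned into blocks of size at least two which we call \emph{stages}. A \emph{staged tree} $\T$ is a finite tree with root $v_0$ in which the edges leaving each inner vertex $v$ are labelled bijectively by some stage $c$. We then say that $v$ is in stage $c$, and write $v_i$ for its child along the label $i\in c$. We write $v\sim w$ for vertices in the same stage, and assume that every stage occurs.

Let $\Lambda$ be the set of root-to-leaf paths. The \emph{count vector} $a(\lambda)\in\mathbb N^L$ records how often $\lambda\in\Lambda$ uses each label. A path may visit a stage several times. If no path does, the tree is \emph{squarefree}. The trees of Bayesian networks and of context-specific Bayesian networks are squarefree.

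The parameter space $\Theta_\T$ consists of all $\theta\in\R^L_{>0}$ with $\sum_{i\in c}\theta_i=1$ for every stage $c$. It has dimension
\[
d=\sum_c(\#c-1).
\]
The \emph{staged tree model} is $\M_\T=\{p_\theta\mid\theta\in\Theta_\T\}$, where $p_\theta(\lambda)=\theta^{a(\lambda)}$. Its closure $\Mbar_\T$ is obtained by allowing zero entries in $\theta$.

Define polynomials in $\R[\theta]=\R[\theta_i\mid i\in L]$ by $t(v)=1$ at leaves and $t(v)=\sum_{i\in c}\theta_it(v_i)$ at vertices in stage $c$. Replacing the local sum-to-one conditions by a single normalisation gives the \emph{toric relaxation}
\[
\E_\T=\{q_\rho\mid\rho\in\R^L_{>0}\},\qquad q_\rho(\lambda)=\frac{\rho^{a(\lambda)}}{t(v_0)(\rho)}.
\]

By an \emph{exponential family} we mean a set of positive distributions on $\Lambda$ whose logarithms, taken modulo constants, form an affine space. The functions $1$ and $\log\theta_i$, $i\in L$, are linearly independent on $\Theta_\T$, as one sees by letting a single $\theta_i$ tend to zero. Hence the vectors $\log\theta$ affinely span $\R^L$, and $\E_\T$ is the smallest exponential family containing $\M_\T$.

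The homogeneous ideals of these two models in $\R[p]=\R[p_\lambda\mid\lambda\in\Lambda]$ are the kernels of
\[
\phitoric:\R[p]\to\R[s,\theta]
\qquad\text{and}\qquad
\varphi:\R[p]\to\R[s,\theta]\Big/\Bigl\langle\sum_{i\in c}\theta_i-1\Bigm| c\text{ a stage}\Bigr\rangle ,
\]
both given by $p_\lambda\mapsto s\,\theta^{a(\lambda)}$. The variable $s$ serves to make the kernels homogeneous. We call $\T$ \emph{toric} if $\ker\phitoric=\ker\varphi$. The result we strengthen is the following.

\begin{theorem}[{\citealp[Theorem~10]{DG20}}]\label{thm:DG}
A staged tree is toric if and only if
\begin{equation}\label{eq:star}
t(v_i)\,t(w_j)=t(w_i)\,t(v_j)\tag{$\star$}
\end{equation}
holds in $\R[\theta]$ for all $v\sim w$ and all labels $i,j$ of their stage.
\end{theorem}

We compare distributions by total variation distance and by information divergence,
\[
\|q-p\|=\max_{A\subseteq\Lambda}|q(A)-p(A)|,\qquad
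D(q\,\|\,p)=\sum_\lambda q(\lambda)\log\frac{q(\lambda)}{p(\lambda)}.
\]
Neither quantity increases when outcomes are merged. The effect of dropping the sum-to-one conditions is measured by
\[
\tv(\T)=\sup_{q\in\Ebar_\T}\ \inf_{p\in\Mbar_\T}\|q-p\|,\qquad
\kl(\T)=\sup_{q\in\Ebar_\T}\ \inf_{p\in\Mbar_\T}D(q\,\|\,p).
\]

\section{The polytope of a staged tree}\label{sect:polytope}

In this section, we relate the toric property to the \emph{count polytope} $P=\conv\{a(\lambda)\mid\lambda\in\Lambda\}$.

\subsection{Dimension of $P$}

We begin with a reformulation of Theorem~\ref{thm:DG}.

\begin{proposition}\label{prop:dim}
For every staged tree, $\dim P\ge d$. Moreover, $\T$ is toric if and only if $\dim P=d$, and if and only if $\M_\T=\E_\T$.
\end{proposition}

\begin{proof}
The ideals $\ker\phitoric\subseteq\ker\varphi$ are prime, so they are equal exactly when the images of the two maps have the same Krull dimension. The image of $\phitoric$ has dimension $\dim P+1$ \citep[Lemma~4.2]{Stu96}. Let $p_{[v]}$ be the sum of the $p_\lambda$ over all paths through $v$. Then $\varphi(p_{[v_0]})=s$ and $\varphi(p_{[v_i]})=\theta_i\varphi(p_{[v]})$. So the image of $\varphi$ has the same field of fractions as its target, and has dimension $d+1$. This proves the inequality and the first equivalence.

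Let $\T$ be toric. Multiplying \eqref{eq:star} by $\theta_j$ and summing over $j$ gives $t(v_i)t(w)=t(w_i)t(v)$. For $\rho\in\R^L_{>0}$, the numbers $\theta_i=\rho_i\,t(v_i)(\rho)/t(v)(\rho)$ therefore do not depend on $v$. They sum to one in every stage, and their product along $\lambda$ telescopes to $q_\rho(\lambda)$. Thus $\M_\T=\E_\T$. Conversely, if $\M_\T=\E_\T$ then every form in $\ker\varphi$ vanishes on $\E_\T$ and so lies in $\ker\phitoric$.
\end{proof}

A \emph{choice} is a set $\sigma\subseteq L$ with exactly one label from each stage. From any vertex $v$, exactly one path to a leaf follows $\sigma$. Let $n(v)\in\mathbb N^L$ be its count vector. \citet{GLM22} fix a choice and call the tree \emph{regular} if
\begin{equation}\label{eq:regular}
n(v_i)+n(w_j)=n(w_i)+n(v_j)
\end{equation}
for all $v\sim w$ and all labels $i,j$ of their stage with $j\in\sigma$. This compares a single monomial from each side of \eqref{eq:star}. They prove that \eqref{eq:star} implies \eqref{eq:regular}, and their Conjecture~1 is the converse.

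\begin{corollary}\label{cor:regular}
For any choice $\sigma$, a staged tree is regular if and only if it is toric.
\end{corollary}

\begin{proof}
Setting $\theta_i=0$ for $i\notin\sigma$ in \eqref{eq:star} gives \eqref{eq:regular}. Now assume \eqref{eq:regular}, and denote the unit vectors by $e_j$. If $j\in\sigma$ is the chosen label at $v$ then $n(v)=e_j+n(v_j)$. Hence $\gamma_i=n(v_i)-n(v)$ depends only on the label $i$, and $\gamma_j=-e_j$ for $j\in\sigma$. Since $n$ vanishes at leaves, summing along a path $\lambda$ yields
\[
\sum_{j\in\sigma}a_j(\lambda)\,e_j=n(v_0)+\sum_{i\notin\sigma}a_i(\lambda)\,\gamma_i .
\]
So $a(\lambda)$ is an affine function of its $d$ coordinates outside $\sigma$, and Proposition~\ref{prop:dim} applies.
\end{proof}

\subsection{Vertices and edges of $P$}

The next lemma is proved by an induction which leaves the class of count polytopes. We therefore allow any finite set $L$ partitioned into blocks, including blocks of size one. A set $F\subseteq\R^L_{\ge0}$ \emph{uses} the label $i$ if $a_i>0$ for some $a\in F$. A block is \emph{mixed} in $F$ if $F$ uses at least two of its labels. A point is \emph{pure} if no block is mixed in it. For a block $c$ we put $N_c(a)=\sum_{i\in c}a_i$.

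The proof passes from a convex hull to a Minkowski sum. This device is known as the Cayley trick: see \citet{HRS00}.

\begin{lemma}\label{lem:polytope}
Let $Q\subseteq\R^L_{\ge0}$ be a polytope such that
\begin{enumerate}
\item[(i)] every vertex is pure,
\item[(ii)] every edge has at most one mixed block,
\item[(iii)] every face $F$ of positive dimension has a mixed block $c$ with $N_c>0$ on all of $F$.
\end{enumerate}
Then $\dim Q\le\sum_c(\#c-1)$.
\end{lemma}

\begin{proof}
We use induction on $\sum_c(\#c-1)$. If this number is zero then $Q$ is a point by (iii). So let $\dim Q>0$, and let $c$ be a block as in (iii) for $F=Q$.

Add a new coordinate which forms a block of its own, and replace $Q$ by its image under $a\mapsto(a,1)/N_c(a)$. This image and $Q\times\{1\}$ are cross-sections of the same pointed cone. They have the same dimension, and corresponding faces consist of positive multiples of the same points. So (i)--(iii) are preserved, and we may assume that $N_c=1$ on $Q$.

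Let $1,\dots,k$ be the labels of $c$ used by $Q$, and consider the faces $Q_i=\{a\in Q\mid a_i=1\}$ for $i=1,\dots,k$. By (i), they are nonempty and every vertex of $Q$ lies in one of them. The Minkowski sum $Q'=Q_1+\dots+Q_k$ therefore satisfies
\[
\dim Q\le\dim Q'+k-1 .
\]
Split $c$ into blocks of size one. This lowers the induction parameter by $\#c-1\ge k-1\ge1$, so it suffices to verify (i)--(iii) for $Q'$ and the new partition. Every face of $Q'$ has the form $F'=F_1+\dots+F_k$, where $F_i$ is the face of $Q_i$ on which a common linear functional $\ell$ attains its minimum $\mu_i$. Each $F_i$ is also a face of $Q$.

If $F'$ is a vertex then so is each $F_i$. For $i\ne j$, the functional
\[
a\mapsto\ell(a)-\sum_{h=1}^k\mu_ha_h+\sum_{h\in\{1,\dots,k\}\setminus\{i,j\}}a_h
\]
vanishes at $F_i$ and $F_j$ and is positive at all other vertices of $Q$. Hence $F_i$ and $F_j$ span an edge of $Q$. The block $c$ is mixed in this edge, so by (ii) no other block is. As this holds for all pairs $i,j$, the points $F_1,\dots,F_k$ together use at most one label of each block other than $c$. Thus $F'$ is pure.

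If $F'$ is an edge then some $F_i$ is a parallel edge of $Q$. In a segment with pure endpoints, a block is mixed exactly when the direction of the segment has two nonzero entries in that block. So every block mixed in $F'$ is mixed in $F_i$, and there is at most one.

Finally, if $\dim F'>0$ then $\dim F_i>0$ for some $i$. Let $c'$ be a block as in (iii) for $F_i$. It differs from $c$, because $F_i$ uses only one label of $c$. All summands of $F'$ are nonnegative, so $c'$ is mixed in $F'$ and $N_{c'}>0$ on $F'$.
\end{proof}

We return to staged trees. For a set $S\subseteq L$ which meets every stage, let $P_S$ be the face of $P$ on which all coordinates outside $S$ vanish.

\begin{corollary}\label{cor:skeleton}
If every vertex of $P_S$ is pure and every edge of $P_S$ has at most one mixed stage, then $\dim P_S\le\sum_c(\#(c\cap S)-1)$.
\end{corollary}

\begin{proof}
We apply Lemma~\ref{lem:polytope} to $P_S\subseteq\R^S$ with the blocks $c\cap S$. To check (iii), let $F$ be a face of positive dimension. At least two paths have their count vector in $F$. Let $v$ be the last vertex common to all such paths, and let $c$ be its stage. All of these paths visit $c$, so $N_c\ge1$ on $F$. They do not all leave $v$ along the same label, so $c$ is mixed in $F$.
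\end{proof}

\section{Non-toric staged tree models}\label{sect:gap}

By Proposition~\ref{prop:dim} and Corollary~\ref{cor:skeleton}, the polytope of a non-toric tree has a vertex which is not pure or an edge with two mixed stages. We now turn each of these into a distribution far from the model.

\subsection{Distributions on vertices and edges}

Let $F$ be a face of $P$ and $\rho\in\R^L_{>0}$. Denote by $q_{F,\rho}$ the distribution which is proportional to $\rho^{a(\lambda)}$ for $a(\lambda)\in F$ and is zero elsewhere. It lies in $\Ebar_\T$. Indeed, if $F$ is the set of minimisers of $a\mapsto\sum_i\ell_ia_i$ on $P$, then it is the limit of the distributions with weights $\rho_i\exp(-n\ell_i)$ as $n\to\infty$.

To bound probabilities in $\Mbar_\T$, we use the standard device of drawing all transitions in advance. Given $\theta$, take for every stage $c$ an infinite sequence $\xi^c$ of labels, each distributed according to $(\theta_i)_{i\in c}$, with all terms of all sequences independent. Walk down the tree, and at the $n$th visit to stage $c$ follow the $n$th term of $\xi^c$. The walk follows $\lambda$ exactly when every sequence begins with the word prescribed by $\lambda$. This has probability $p_\theta(\lambda)$.

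\begin{lemma}\label{lem:vertex}
If $P$ has a vertex which is not pure, then $\tv(\T)\ge1/2$ and $\kl(\T)\ge\log2$.
\end{lemma}

\begin{proof}
Let $a$ be this vertex, and pick a stage $c$ and a label $i\in c$ such that $k=a_i$ and $N=N_c(a)$ satisfy $0<k<N$. Let $A$ be the set of paths with count vector $a$. The distribution $q=q_{\{a\},\rho}$ has $q(A)=1$.

If the walk follows a path in $A$, then $i$ occurs exactly $k$ times among the first $N$ terms of $\xi^c$. Hence $p_\theta(A)\le b_k$, where $b_h=\binom Nh\theta_i^h(1-\theta_i)^{N-h}$. We have
\[
b_{k-1}b_{k+1}=\frac{k}{k+1}\cdot\frac{N-k}{N-k+1}\,b_k^2\ge\frac14b_k^2 .
\]
It follows that $b_{k-1}+b_{k+1}\ge b_k$, and so $b_k\le1/2$. Therefore $\|q-p_\theta\|\ge1/2$ and $D(q\,\|\,p_\theta)\ge-\log p_\theta(A)\ge\log2$.
\end{proof}

\begin{lemma}\label{lem:edge}
If $P$ has an edge with pure endpoints and at least two mixed stages, then $\tv(\T)\ge\sqrt2-1$ and $\kl(\T)\ge\log2$.
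\end{lemma}

\begin{proof}
Let $F=[a,b]$ be the edge and $c\ne c'$ two mixed stages. In $c$, the point $a$ uses only a label $i$ and the point $b$ uses only a label $j\ne i$. Define $i',j'\in c'$ in the same way. Let $A$ be the set of paths with count vector $a$, and $B$ the set of paths with count vector in $F\setminus\{a\}$. A path in $B$ uses $j$ at least once and uses $i$ fewer than $a_i$ times, whereas a path in $A$ does not use $j$. By varying $\rho_j$ between $0$ and $\infty$ we find $q=q_{F,\rho}$ with $q(A)=q(B)=1/2$.

Fix $\theta$. Consider the event that $\xi^c$ begins with $a_i$ copies of $i$, and the event that $\xi^{c'}$ begins with $a_{i'}$ copies of $i'$. They are independent, with probabilities $\pi$ and $\pi'$, say. If the walk follows a path in $A$, both occur. If it follows a path in $B$, then $j$ appears in $\xi^c$ before $a_i$ copies of $i$ have appeared, and likewise for $c'$, so neither occurs. Thus
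\[
p_\theta(A)\le\pi\pi',\qquad p_\theta(B)\le(1-\pi)(1-\pi').
\]
In particular $p_\theta(A)p_\theta(B)\le1/16$, and merging outcomes gives
\[
D(q\,\|\,p_\theta)\ge\frac12\log\frac1{4\,p_\theta(A)\,p_\theta(B)}\ge\log2 .
\]

Let $\alpha,\beta\ge0$ be given by $\alpha^2=\min\{p_\theta(A),1/2\}$ and $\beta^2=\min\{p_\theta(B),1/2\}$. Then $\|q-p_\theta\|\ge1-\alpha^2-\beta^2$, and $\alpha+\beta\le1$ by the Cauchy--Schwarz inequality. On the polygon defined by $0\le\alpha,\beta\le1/\sqrt2$ and $\alpha+\beta\le1$, the convex function $\alpha^2+\beta^2$ is largest at the vertex $(1/\sqrt2,\,1-1/\sqrt2)$ and its mirror image, where it equals $2-\sqrt2$. Hence $\|q-p_\theta\|\ge\sqrt2-1$.
\end{proof}

\subsection{The gap theorem}

Combining these lemmata with Section~\ref{sect:polytope}, we obtain our main result. It places no restriction on the size of the tree or on how often a path visits a stage.

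\begin{theorem}\label{thm:main}
For every staged tree $\T$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\ker\phitoric=\ker\varphi$.
\item[(b)] Condition \eqref{eq:star} holds for all vertices in the same stage.
\item[(c)] The tree is regular for one choice, or equivalently for all choices.
\item[(d)] Every vertex of $P$ is pure and every edge of $P$ has at most one mixed stage.
\item[(e)] $\tv(\T)<\sqrt2-1$.
\item[(f)] $\kl(\T)<\log2$.
\end{enumerate}
If they hold, then $\tv(\T)=\kl(\T)=0$. Neither constant can be increased.
\end{theorem}

\begin{proof}
Statements (a), (b) and (c) are equivalent by Theorem~\ref{thm:DG} and Corollary~\ref{cor:regular}. By Proposition~\ref{prop:dim}, (a) implies $\tv(\T)=\kl(\T)=0$, and hence (e) and (f). By Lemmata~\ref{lem:vertex} and~\ref{lem:edge}, each of (e) and (f) implies (d). If (d) holds, then Corollary~\ref{cor:skeleton} with $S=L$ gives $\dim P\le d$, and (a) follows from Proposition~\ref{prop:dim}. Example~\ref{ex:collider} below is a non-toric tree which attains both constants.
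\end{proof}

We point out two consequences.

First, $\E_\T$ is the smallest exponential family containing $\M_\T$. So \emph{every} exponential family which contains a non-toric staged tree model has, in its closure, a distribution at distance at least $\sqrt2-1$ and divergence at least $\log2$ from that model.

Second, such a distribution can always be found on a vertex or an edge of $P$. In particular, if $\Mbar_\T$ contains the strata of dimension zero and one of $\Ebar_\T$, then it contains all of $\Ebar_\T$.

\section{Squarefree staged tree models}\label{sect:squarefree}

For squarefree trees, the obstruction in Theorem~\ref{thm:main} can be confined to three stages. This allows us to treat exponential families which do not contain the model as well.

\subsection{Minors}

Let $S\subseteq L$ meet every stage. Keep only those root-to-leaf paths whose labels all lie in $S$, and then contract every edge which is the only one leaving its vertex. We call the resulting staged tree $\U$ a \emph{minor} of $\T$. Its paths form a subset $\Lambda_\U\subseteq\Lambda$, and extending distributions by zero gives $\M_\U\subseteq\Mbar_\T$.

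Given $\theta\in\Theta_\T$, restrict $\theta$ to $S$ and renormalise in every stage. The resulting distribution $\tilde p\in\M_\U$ satisfies $\tilde p\ge p_\theta$ on $\Lambda_\U$, so
\begin{equation}\label{eq:retract}
\|\tilde p-p_\theta\|=p_\theta(\Lambda\setminus\Lambda_\U).
\end{equation}

We now define five trees with the stages $\{x_0,x_1\}$, $\{y_0,y_1\}$ and $\{z_0,z_1\}$, using the same symbol for a label and its parameter. Put $Y=y_0+y_1$ and $Z=z_0+z_1$. The tree $\U_h$ is given by the nested expression $t(v_0)=x_0(y_0+y_1Z)+x_1g_h$, where
\[
g_1=Y,\qquad g_2=y_0Z+y_1,\qquad g_3=y_0Z+y_1Z,\qquad g_4=z_0+z_1Y,\qquad g_5=z_0Y+z_1Y .
\]
Each sum stands for a vertex and its outgoing edges. For instance, in $\U_1$ we toss the coins $x$ and $y$, and toss $z$ only after the outcome $x_0y_1$.

The proof of the next lemma reduces from a cube to its two-dimensional faces, in the spirit of the results of \citet{HSLW88} on unimodal functions on cubes.

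\begin{lemma}\label{lem:minor}
A squarefree staged tree which is not toric has one of $\U_1,\dots,\U_5$ as a minor, up to renaming labels.
\end{lemma}

\begin{proof}
All count vectors are pure and have entries in $\{0,1\}$, so they are vertices of $P$. By Theorem~\ref{thm:main}, some edge $[a,b]$ of $P$ has $m\ge2$ mixed stages. Take $m$ minimal with this property. Number these stages $c_1,\dots,c_m$ in the order in which the path of $a$ visits them. Let $\alpha_j$ and $\beta_j$ be the labels of $c_j$ used by $a$ and $b$, respectively. In every other stage fix one label, namely the one used by $a$ or $b$ if there is one.

For $I\subseteq[m]=\{1,\dots,m\}$, let $a^I$ be the count vector of the path which follows $\beta_j$ for $j\in I$, follows $\alpha_j$ for $j\notin I$, and follows the fixed labels elsewhere. Then $a^\emptyset=a$ and $a^{[m]}=b$. Put $\delta_j=a^{\{j\}}-a$. The path of $a^{\{j\}}$ agrees with that of $a$ until it reaches $c_j$, so it uses $\beta_j$ and no other $\beta_h$. Hence the $\delta_j$ are linearly independent, and $a^{\{j\}}$ is a vertex different from $a$ and $b$. A linear functional which is minimised on $P$ exactly along $[a,b]$ is positive on each $\delta_j$ and zero on $b-a$. Therefore
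\begin{equation}\label{eq:notsum}
b-a\ne\delta_1+\dots+\delta_m .
\end{equation}

Consider the four sets $I$ containing $\{3,\dots,m\}$. Their paths agree until they reach $c_1$. Those with $1\notin I$ then follow the path of $a$ as far as $c_2$, and those with $1\in I$ follow the path of $b$ as far as $c_2$. So all four visit both $c_1$ and $c_2$, and their count vectors are distinct.

We claim that $m=2$. Let $S$ consist of the fixed labels, both of $\alpha_j,\beta_j$ for $l<m$ indices $j$, and one of $\alpha_j,\beta_j$ for the remaining indices. By minimality of $m$, every edge of $P_S$ has at most one mixed stage, so $\dim P_S\le l$ by Corollary~\ref{cor:skeleton}. For $I\ne[m]$, this shows that the points $a^J$ with $J\subseteq I$ span an affine space of dimension at most $\#I$. This space contains $a$ and $a+\delta_j$ for $j\in I$, and so
\[
a^I\in H=a+\operatorname{span}(\delta_1,\dots,\delta_m)\qquad\text{for all }I\ne[m].
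\]
If $m\ge3$, the same bound with $l=2$ shows that the four vertices of the previous paragraph are coplanar. One of them is $b$. The other three lie in $H$ and are not collinear, so $b\in H$. Comparing the coordinates $\beta_j$ gives $b-a=\delta_1+\dots+\delta_m$, contrary to \eqref{eq:notsum}.

So $m=2$, and \eqref{eq:notsum} provides a label $u$ with
\begin{equation}\label{eq:u}
a^{\{2\}}_u-a^{\emptyset}_u\ne a^{\{1,2\}}_u-a^{\{1\}}_u .
\end{equation}
All four paths visit $c_1$ and $c_2$, so the two sides agree for the labels of these stages. Thus $u$ is the fixed label of a third stage $c_3$. Put $z_1=u$ and pick another label $z_0\in c_3$. Let $\U$ be the minor given by the fixed labels together with $\alpha_1,\beta_1,\alpha_2,\beta_2$ and $z_0$.

The common initial part of the four paths does not visit $c_3$, since otherwise both sides of \eqref{eq:u} would vanish. So the root of $\U$ is in stage $c_1$, and the two sides of \eqref{eq:u} belong to its two branches. Name the labels so that the side belonging to $x_0$ is nonzero, and so that $u$ is used by the path through $x_0,y_1$ and not by the path through $x_0,y_0$. As the tree is squarefree, the branch $x_0$ of $\U$ is then $y_0+y_1Z$.

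In the branch $x_1$, both paths visit $c_2$. If they visit $c_3$ first, this branch is $g_4$ or $g_5$. Otherwise it is $y_0G_0+y_1G_1$ with $G_0,G_1\in\{1,Z\}$. The case $(G_0,G_1)=(1,Z)$ is excluded by \eqref{eq:u}, which leaves $g_1$, $g_2$ and $g_3$.
\end{proof}

\subsection{Distance from arbitrary exponential families}

In what follows, the Hausdorff distance between two sets of distributions is taken with respect to total variation.

\begin{lemma}\label{lem:far}
If $\T$ has a minor $\U$ among $\U_1,\dots,\U_5$, then $\M_\T$ has Hausdorff distance at least $1/2000$ from every exponential family $\F$ on $\Lambda$.
\end{lemma}

\begin{proof}
Let $\lambda_{ij}$ be the path of $\U$ which follows the choice $\{x_i,y_j,z_1\}$, and let $\lambda'$ be the path $x_0y_1z_0$. Put $k=2$ if $\U=\U_2$ and $k=1$ otherwise. For a positive function $f$ on $\Lambda_\U$, define
\[
R(f)=\frac{f(\lambda_{00})f(\lambda_{11})}{f(\lambda_{01})f(\lambda_{10})}
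\left(\frac{f(\lambda_{01})}{f(\lambda_{01})+f(\lambda')}\right)^{k}.
\]
This quantity does not change when $f$ is scaled. If $f$ assigns to each path the product of its labels, the first factor is $z_1^{-k}$ and $R(f)=(z_0+z_1)^{-k}$. In particular $R=1$ on $\M_\U$.

Let $p,p'\in\M_\U$ be given by $x_i=y_j=1/2$, with $z_1=1/5$ and $z_1=4/5$ respectively. Both are at least $1/20$ on $\Lambda_\U$. Their geometric mean $g=\sqrt{pp'}$ is the product of labels with $z_0=z_1=2/5$. So $g\ge1/10$ on $\Lambda_\U$, its values sum to at least $4/5$, and $R(g)=(5/4)^k$.

Suppose that the Hausdorff distance is less than $\varepsilon=1/2000$, and pick $f,f'\in\F$ within $\varepsilon$ of $p,p'$. On $\Lambda_\U$ the ratios $f/p$ and $f'/p'$ lie in $[0.99,1.01]$, and hence so does $\sqrt{ff'}/g$. By the Cauchy--Schwarz inequality, the values of $\sqrt{ff'}$ outside $\Lambda_\U$ sum to at most $\varepsilon$, and the sum $C$ of all its values is at most $1$. Also $C\ge0.99\cdot4/5$. The distribution $q=\sqrt{ff'}/C$ lies in $\F$, and it satisfies
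\[
q\ge0.099\ \text{ on }\Lambda_\U,\qquad q(\Lambda\setminus\Lambda_\U)\le2\varepsilon .
\]

Pick $p_\theta\in\M_\T$ within $\varepsilon$ of $q$. By \eqref{eq:retract}, some $\tilde p\in\M_\U$ is within $3\varepsilon$ of $p_\theta$, and so within $4\varepsilon=0.002$ of $q$. On $\Lambda_\U$ we then have $|\tilde p/q-1|\le0.0203$, and therefore $|\log(C\tilde p/g)|\le0.031$. It follows that
\[
k\log\frac54=|\log R(g)-\log R(C\tilde p)|\le0.031\,(4+2k)\le0.186\,k .
\]
This is impossible, since $\log(5/4)>0.22$.
\end{proof}

\begin{theorem}\label{thm:minors}
For a squarefree staged tree $\T$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\ker\phitoric=\ker\varphi$.
\item[(b)] None of $\U_1,\dots,\U_5$ is a minor of $\T$, up to renaming labels.
\item[(c)] Some exponential family has Hausdorff distance less than $1/2000$ from $\M_\T$.
\end{enumerate}
\end{theorem}

\begin{proof}
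If (a) holds, then $\M_\T$ is itself an exponential family by Proposition~\ref{prop:dim}, which gives (c). By Lemma~\ref{lem:far}, (c) implies (b). By Lemma~\ref{lem:minor}, (b) implies (a).
\end{proof}

No tree can be removed from the list in (b). The five trees are non-toric and pairwise non-isomorphic, and each of their proper minors has at most two stages.

\section{Examples and consequences for graphical models}\label{sect:examples}

The tree of a Bayesian network is balanced if and only if the parents of every vertex of the graph are pairwise adjacent \citep{DS21}. By Theorem~\ref{thm:minors}, every other discrete Bayesian network has Hausdorff distance at least $1/2000$ from all undirected graphical models, and indeed from all log-linear models, on the same state space. This holds whatever the number of variables and of their states. For context-specific models, the five excluded minors take over the role of two non-adjacent parents.

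The smallest network with non-adjacent parents is extremal in Theorem~\ref{thm:main}.

\begin{example}\label{ex:collider}
Let $\T$ be the tree of the binary network $X_1\to X_3\leftarrow X_2$. Keeping a single label in three of the four stages of $X_3$ gives the minor $\U_1$, so $\T$ is not toric. We show that $\tv(\T)\le\sqrt2-1$ and $\kl(\T)\le\log2$. Equality then follows from the equivalences in Theorem~\ref{thm:main}.

The set $\Mbar_\T$ consists of all distributions under which $X_1$ and $X_2$ are independent. The conditional distribution of $X_3$ can be matched exactly, so we only need to approximate a $2\times2$ table $q=(q_{ij})$ by a product distribution. The divergence of $q$ from the product of its margins is the mutual information, which is at most $\log2$.

For total variation, put $\kappa=2-\sqrt2$ and assume that $\tau=q_{00}$ is the largest entry. If a row or column has mass at least $\kappa$, conditioning on it gives a product distribution within $1-\kappa=\sqrt2-1$ of $q$. If $\tau\le\kappa^2$, the uniform distribution is within $3(\tau-1/4)<0.28$ of $q$. In the remaining case, let $p$ be the product distribution whose margins both equal $(\sqrt\tau,1-\sqrt\tau)$. Then $p_{00}=q_{00}$, and $p_{01}=p_{10}=\sqrt\tau-\tau>\kappa-\tau$ exceeds both $q_{01}$ and $q_{10}$. So $q$ can exceed $p$ only in the last entry, and
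\[
\|q-p\|=q_{11}-p_{11}\le\min\{\tau,1-\tau\}-(1-\sqrt\tau)^2 .
\]
The right-hand side is $2\sqrt\tau-1$ for $\tau\le1/2$ and $2\sqrt\tau(1-\sqrt\tau)$ for $\tau\ge1/2$. In both ranges it is at most $\sqrt2-1$.
\end{example}

Our second example shows that Theorem~\ref{thm:minors} does not extend to trees which are not squarefree, for any finite list of minors or any positive constant.

\begin{example}\label{ex:coins}
Take $r$ coins, each with its own stage, and toss each of them twice in a fixed order. In this tree and in all its minors, siblings have equal subtrees, so \eqref{eq:star} holds. Let $\lambda^*$ be the outcome in which every coin shows first heads and then tails. Form $\T$ by tossing the first coin once more after $\lambda^*$ only.

The two longest paths of $\T$ span a face of $P$ whose vertices use all labels. So $\T$ is not toric, and $\tv(\T)\ge1/2$ by Lemma~\ref{lem:vertex}. However, a minor which omits any label loses these two paths and is toric. Moreover, $\lambda^*$ has probability at most $4^{-r}$ for all parameter values. Dividing this probability equally between the two new paths turns the model of the original tree into an exponential family within Hausdorff distance $4^{-r}$ of $\M_\T$.

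Thus the gap in Theorem~\ref{thm:main} persists even when the only obstruction is an event of arbitrarily small probability.
\end{example}

\section{Discussion}\label{sect:discussion}

We have seen that dropping the sum-to-one conditions of a staged tree either leaves the model unchanged or enlarges it by at least as much as it does for the binary network $X_1\to X_3\leftarrow X_2$. The constant $1/2000$ in Theorem~\ref{thm:minors} is not claimed to be optimal, and it would be interesting to know the best value. Our results do not address toric structure after a linear change of coordinates, since such a change in general preserves neither the simplex nor the distances used here.

One may also drop the conditions one at a time. For a stage $c$, let $\E_{\T,c}$ be the set of all $q_\rho$ for which $\rho$ sums to one in every stage other than $c$. This set is in general not an exponential family, so the argument of Section~\ref{sect:polytope} does not apply, and we leave the following open.

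\begin{question}
Let $\T$ be squarefree and suppose that $\E_{\T,c}\ne\M_\T$. Must the closure of $\E_{\T,c}$ contain a distribution with divergence at least $\log2$ from $\M_\T$?
\end{question}

\end{document}
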